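# Capacitated $k$-Center Clustering for Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal and Procopiuc solved the $L$-capacitated $k$-center problem for $n$ points in $\mathbb{R}^d$ in time $n^{O(k^{1-1/d})}$ when $L=O(1)$ or $L=\Omega(n/k^{1-1/d})$. We treat all the capacities in between. Let $m=n/L$ and $\Phi=m^{1-1/d}\min\{m,L\}^{1/d}$. We give an exact algorithm with running time $n^{O(k^{1-1/d}+\Phi)}$ for the $L_2$ and $L_\infty$ metrics. Under the Exponential Time Hypothesis, we show that the term $\Phi$ is necessary up to logarithmic factors, for both metrics, every $d\ge2$, and every polynomial growth rate of $L$. In particular, the planar problem has no $n^{O(\sqrt k)}$-time algorithm. In the Euclidean plane we exclude even $F(k)\,n^{o(k)}$ time, for any function $F$. Thus the exponent of exhaustive search is asymptotically optimal, and the threshold $n/k^{1-1/d}$ is sharp.

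## 1 Introduction

Many clustering tasks limit the number of points that a cluster may receive: a facility serves only so many clients, and a processor holds only so much data. Without such a limit, low-dimensional geometry helps a great deal. An optimal set of $k$ centers in the plane can be found in time $n^{O(\sqrt k)}$, whereas exhaustive search takes $n^{O(k)}$. This paper determines how much of that gain survives a uniform limit on the cardinality of the clusters.

**Problem statement and our model.** Let $S$ be a set of $n$ points in $\mathbb{R}^d$, under the $L_2$ or $L_\infty$ metric, and let $k,L\le n$ be integers with $kL\ge n$. The *$L$-capacitated $k$-center problem* is the following: *Partition $S$ into at most $k$ clusters of at most $L$ points each, minimizing the largest radius of a smallest ball enclosing a cluster.* An instance is *balanced* if $n=kL$.

The dimension $d\ge2$ is fixed, and hidden constants may depend on it. We allow coincident points; Remark 3.9 shows that the lower bounds do not need them. The algorithms use the real RAM with a floor function. The lower bounds use coordinates of $O(\log n)$ bits. They assume the Exponential Time Hypothesis (ETH), which says that for some $\delta>0$, 3-SAT on $N$ variables has no $O(2^{\delta N})$-time algorithm.

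**Previous results.** Hwang et al. [11] solved the uncapacitated Euclidean problem in the plane in time $n^{O(\sqrt k)}$. Agarwal and Procopiuc [1], building on a sweep algorithm of Gonzalez [10], obtained $n^{O(k^{1-1/d})}$ in $\mathbb{R}^d$. In Euclidean space this exponent is optimal under ETH, as shown by Chitnis and Saurabh [8] for discrete centers and by Blank et al. [7] for arbitrary centers. Marx and Pilipczuk [15] extended the square-root speed-up to many planar facility location problems, and showed that it fails for covering by given convex polygons or thin rectangles. Cohen-Addad et al. [9] showed that $k$-median enjoys the speed-up in the plane but has none in $\mathbb{R}^4$.

The capacitated problem has constant-factor approximation algorithms in every metric space [4, 14]. It can be solved exactly in time $n^{O(k)}$ by enumerating $k$ balls and computing a flow. Agarwal and Procopiuc [1] achieved $n^{O(k^{1-1/d})}$ at the two ends of the range of capacities, $L=O(1)$ and $L=\Omega(n/k^{1-1/d})$. Their argument for small $L$ loses a factor $L^9$ in the exponent in the plane, and they gave an example on which their sweep breaks down for general $L$. To our knowledge, it has remained open whether the capacities in between are inherently harder. This includes balanced clustering in the plane.

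**Our results.** Put
$$m=n/L,\qquad \Phi=m^{1-1/d}\min\{m,L\}^{1/d}.$$
In the plane, $\Phi=\min\{n/L,\sqrt n\}$.

In Section 2 we solve the problem for every $L$ in time $n^{O(k^{1-1/d}+\Phi)}$. This bound contains both capacitated cases of [1], and it never exceeds $2^{O(n^{1-1/d}\log n)}$.

The first term of the exponent is that of the uncapacitated problem. In Section 3 we prove that the second term is needed too. For both metrics, every $d\ge 2$, and every rational $0<\lambda<1$, balanced instances with $L=\Theta(n^\lambda)$ cannot be solved in time $2^{o(\Phi/\log n)}$. Our algorithm takes $2^{O(\Phi\log n)}$ time on these instances, so the bounds agree up to logarithmic factors in the exponent. The case $\lambda=1/2$ excludes time $n^{o(k/\log^2k)}$, already in the plane.

In Section 4 we show that balanced clustering in the Euclidean plane has no $F(k)\,n^{o(k)}$-time algorithm. We also show that, for the Euclidean metric, the hypothesis $L=\Omega(n/k^{1-1/d})$ of [1] cannot be relaxed by any factor tending to infinity with $k$.

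Section 5 draws the consequences for $(1+\epsilon)$-approximation. Three lemmata whose proofs follow standard lines are proved in the appendix.

## 2 The Exact Algorithm

The optimal radius is one of $n^{O(1)}$ values. Under $L_\infty$ it is half the distance between two input points, and under $L_2$ it is the radius of the smallest ball enclosing some $d+1$ or fewer input points. Radius zero is trivial to test. After scaling, it therefore suffices to test radius 1.

A *cover* is a partition of $S$ into clusters, each of which has at most $L$ points and lies in a unit ball. A *smallest cover* is one with the fewest clusters. We will order $S$ so that every prefix splits only a few clusters of some smallest cover, and then run a dynamic program along this order.

### 2.1 The Structure of a Smallest Cover

Divide space into half-open cubical *cells* of side $1/d$, indexed by $\mathbb{Z}^d$. Each cell fits in a unit ball. Let $D=2d$, and call two cells $z,z'$ *adjacent* if $\|z-z'\|_\infty\le D$. Cells met by a common cluster are adjacent. A cell $z$ is adjacent to $\nu=(2D+1)^d$ cells, itself included; let $n_z$ be the number of input points in them. If more than $\nu k$ cells are nonempty, we reject at once.

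**Definition 2.1** A cluster is *pure* if it lies in one cell, and *mixed* otherwise. Given an ordering $p_1,\dots,p_n$ of $S$, a cluster is *active at $i$* if it meets both $\{p_1,\dots,p_i\}$ and $\{p_{i+1},\dots,p_n\}$.

We use a theorem of Alon and Dubiner [3]: *for each $\nu$ there is a constant $\gamma$ such that, for all $L$, any sequence of at least $\gamma L$ vectors of $\mathbb{Z}^\nu$ contains $L$ vectors whose sum is divisible by $L$ in every coordinate.* It lets us sharpen the exchange argument of [1, Lemma 4.4].

**Lemma 2.2** *There is a smallest cover in which every cell $z$ is met by at most $\nu+n_z/L$ clusters, at most $\gamma L$ of which are mixed.*

**Proof:** Take a smallest cover with the fewest mixed clusters. The clusters meeting $z$ lie in the $\nu$ cells adjacent to $z$. Their points can be regrouped, cell by cell, into at most $\nu+n_z/L$ pure clusters. This gives the first bound.

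For each mixed cluster meeting $z$, form the vector that lists its number of points in each of these $\nu$ cells. If there are $\gamma L$ or more such clusters, then some $L$ of them together contain a multiple of $L$ points from every cell. They have at most $L^2$ points in all, so they can be replaced by at most $L$ pure clusters. This contradicts the choice of the cover. □

Give each nonempty cell the weight $w(z)=\min\{\gamma L,\ \nu+n_z/L\}$, and let $W=\sum_z w(z)^{d/(d-1)}$. Since $n_z/L\le m$,
$$w(z)^{d/(d-1)}=O\big(1+(n_z/L)\min\{m,L\}^{1/(d-1)}\big).$$
There are $O(k)$ nonempty cells, and $\sum_z n_z\le\nu n$. Hence
$$W^{1-1/d}=O(k^{1-1/d}+\Phi).\tag{1}$$

The next lemma is a weighted form of the separator argument based on concentric cubes [19, 6] (see the appendix for a proof).

**Lemma 2.3** *Let $D\ge 2$ be a constant, let $X$ be a finite set of cells with positive weights $w$, and let $W=\sum_{z\in X}w(z)^{d/(d-1)}$. In polynomial time we can order $X$ so that, for every prefix, the cells of the prefix that are adjacent to a cell of $X$ outside it have total weight $O(W^{1-1/d})$.*

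List the points of $S$ cell by cell in this order, as $p_1,\dots,p_n$.

**Lemma 2.4** *Some smallest cover has $O(k^{1-1/d}+\Phi)$ active clusters at every $i$.*

**Proof:** Start with the cover of Lemma 2.2. In each cell, take the points of the pure clusters in order and cut them into runs of $L$, the last run possibly shorter. This does not increase the number of clusters, and now at most one pure cluster is active at any $i$.

Let $z$ be the cell of $p_i$. At most $w(z)\le W^{1-1/d}$ mixed clusters meet $z$. Any other mixed cluster active at $i$ meets a cell before $z$ and an adjacent cell after $z$. By Lemmata 2.2 and 2.3, there are $O(W^{1-1/d})$ such clusters. Now apply (1). □

### 2.2 The Decision Procedure

Every cluster lies in one of $n^{O(1)}$ *canonical* unit balls. Under $L_2$, these are the unit balls concentric with the smallest ball enclosing at most $d+1$ input points. Under $L_\infty$, they are the cubes whose lowest corner takes each of its coordinates from an input point.

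Let $A$ be the bound of Lemma 2.4. A *state* is a multiset of at most $A$ pairs $(B,\ell)$, where $B$ is a canonical ball and $1\le\ell\le L$ is its load. Starting from the empty state, we process $p_1,\dots,p_n$ in turn. To process $p_i$ we do one of the following:

(i) increase by one the load of a pair $(B,\ell)$ with $p_i\in B$ and $\ell<L$, at no cost;

(ii) create a pair $(B,1)$ with $p_i\in B$, at cost 1.

We may then delete the pair just used. The result must be a state.

A sequence of $n$ such steps of total cost $c$ defines a cover with $c$ clusters. Conversely, the cover of Lemma 2.4 defines such a sequence, whose states record the active clusters. A shortest-path computation over the $n^{O(A)}$ states thus finds a smallest cover.

**Theorem 2.5** *For every $L$, the $L$-capacitated $k$-center problem for $n$ points in $\mathbb{R}^d$, under $L_2$ or $L_\infty$, can be solved in time $n^{O(k^{1-1/d}+\Phi)}$.*

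## 3 The Lower Bound in $\mathbb{R}^d$

An *exact-one system* consists of $N$ Boolean variables and a family of *constraints*. Each constraint is a set of two or three variables, and each variable belongs to at most three constraints. An assignment satisfies the system if every constraint contains exactly one true variable. The following is standard (see the appendix).

**Lemma 3.1** *Under ETH, there is a $\delta_0>0$ such that satisfiability of exact-one systems cannot be decided in time $O(2^{\delta_0N})$.*

In a balanced instance every cluster must be full. A point with few other points nearby must therefore share its cluster with a heavily populated location. If that location is at distance exactly 2, the ball is determined. This device comes from the example in [1, Lemma A.1]. We use it to run up to $\Theta(L)$ parallel wires, each carrying one bit, through a region of constant size. The main step is to let two wires interact across the wires between them, without any crossing gadget. They do so by competing for the one point that each needs to fill its cluster.

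### 3.1 Wires, Blocks, and Tokens

Let $e_1,\dots,e_d$ be the standard basis. We define unit vectors $e,f$, the hyperplane $H=e^\perp$, and an open cone $K\subset H$ containing $f$:

- under $L_2$: $\ e=e_d$, $\ f=e_1$, $\ K=\{u\in H: u_1>0\}$;
- under $L_\infty$: $\ e=(1,\dots,1)$, $\ f=e_1-e_2$, $\ K=\{u\in H:u_1>0>u_2\}$.

In both cases,
$$\|y+se\|>|s|\qquad\text{for all } y\in H\setminus\{0\},\ s\in\mathbb{R}.\tag{2}$$
Under $L_\infty$ this holds because $y$ has both a positive and a negative coordinate. By (2), the only unit ball containing both $p$ and $p+2e$ is centered at $p+e$.

For $y\in H$, the *height* of $y+se$ is $s$. For an integer *time* $s$, let $B^+(y,s)$ and $B^-(y,s)$ be the unit balls centered at $y+(4s+1)e$ and $y+(4s-1)e$.

**Lemma 3.2** *Let $y,y'\in H$ satisfy $y'-y\in K$ and $0<\tau\le\|y'-y\|\le1$. For each sign there is a point $p^\pm$, of height strictly between $0$ and $\pm2$, such that the set $R=\{z\in H:p^\pm\in B^\pm(z,0)\}$*

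*(i) contains the segment $yy'$;*

*(ii) contains no point $y-\theta f$ or $y'+\theta f$ with $\theta\ge\tau$;*

*(iii) lies within distance $d\|y'-y\|$ of $y$.*

**Proof:** We construct $p^+$. To obtain $p^-$, apply the construction to $-y',-y$ and negate. The set $R$ is convex, so for (i) it suffices that $y,y'\in R$.

Under $L_2$, let $r=\|y'-y\|/2$. Choose a multiple $\mu\in(0,1)$ of $\tau^2/8$ with $r^2\le2\mu-\mu^2\le r^2+\tau^2/4$, and put $p^+=(y+y')/2+\mu e$. Then $R$ is the ball of $H$ with center $(y+y')/2$ and squared radius $2\mu-\mu^2\le 2r^2$. This gives (i) and (iii). Since $y'-y\in K$, the points in (ii) have squared distance more than $r^2+\tau^2$ from the center.

Under $L_\infty$, let $p=p^+$ be the coordinatewise maximum of $y$ and $y'$. Its height is $\frac1d\sum_j(p_j-y_j)\in(0,1]$. We have $z\in R$ if and only if $0\le p_j-z_j\le2$ for all $j$, so (i) holds. Since $p_1=y'_1$ and $p_2=y_2$, the point $y'+\theta f$ violates this condition for $j=1$, and $y-\theta f$ violates it for $j=2$. Finally, every $z\in R$, including $y$, satisfies
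$$0\le p_j-z_j\le\sum_i(p_i-z_i)=\sum_i(p_i-y_i)\le d\|y'-y\|.$$
This gives (iii). □

Fix a rational basis $b_1,\dots,b_{d-1}$ of $H$ consisting of vectors of $K$ of norm at most $1/2$. Fix a rational $0<\delta\le1/2$ so small that $b_a+\theta f\in K$ whenever $|\theta|\le\delta$, and every nonzero integer combination of the $b_a$ has norm greater than $(d+1)\delta$.

The construction has two parameters, an integer $g\ge1$ and a power of two $q\ge4$. Put $\tau=\delta/(4q)$. The *nodes* are the vertices of the grid graph on $\{1,\dots,g\}^{d-1}$. The *wires* of node $z$ are the $4q$ points
$$\sum_a z_ab_a+i\tau f\in H,\qquad 0\le i<4q.$$
Wires of different nodes are more than $d\delta$ apart. We divide the wires of each node into $q$ *slots* of four consecutive wires. The slots are numbered $1,\dots,q$ in direction $f$ if $\sum_a z_a$ is even, and in direction $-f$ otherwise.

**Definition 3.3** (i) A *block* is a set of two or three wires of one node, or a set of two wires of neighboring nodes. Its *span* is its convex hull. This is a segment whose ends can be named $y,y'$ so that Lemma 3.2 applies.

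(ii) The *tokens* of a block $Z$ at time $s$ are one *forward token* at $p^++4se$ and $|Z|-1$ *backward tokens* at $p^-+4se$. A token *reaches* a wire $z$ if it lies in $B^+(z,s)$ or $B^-(z,s)$. This does not depend on $s$.

(iii) A family of blocks is *admissible* if it can be ordered so that no token of a block reaches a wire of an earlier block.

The tokens of a block reach all of its own wires. Hence the blocks of an admissible family are disjoint.

**Lemma 3.4** *The following families are admissible.*

*(i) Blocks within single nodes such that, of any two, either the spans are disjoint, or one block has two wires and the other lies strictly between them.*

*(ii) Blocks between two fixed neighboring nodes, each joining two slots with the same number, with at most one block for each number.*

**Proof:** (i) By Lemma 3.2, the tokens of a block within a node reach exactly the wires in its span. Order the blocks by decreasing length of span.

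(ii) Neighboring nodes number their slots in opposite directions. So of any two blocks, one is $\{y,y'\}$ with $y'-y\in K$ and the other is $\{y-\theta f,\ y'+\theta'f\}$ with $\theta,\theta'\ge\tau$. Order the blocks from the outermost inwards and apply Lemma 3.2(ii). □

### 3.2 The Construction

Take an exact-one system with $4N\le g^{d-1}q$. Place its variables in distinct slots, and fill the other slots with dummy variables.

**Moving the variables.** We use two kinds of *rounds*. A *mesh round* swaps the contents of some disjoint pairs of slots, where the two slots of a pair have the same number and belong to neighboring nodes. A *mirror round* divides the slots of every node into groups of $2^h$ consecutive slots, for some $h$, and swaps the contents of some pairs that lie symmetrically within a group. Classical routing arguments [2, 5] give the following (see the appendix).

**Lemma 3.5** *Every permutation of the slots is a product of $O(g+\log q)$ rounds, which can be found in polynomial time.*

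A constraint meets at most six others, so the constraints split into seven classes of pairwise disjoint ones. For each class there is an arrangement in which each of its constraints occupies consecutive slots of one node, because the nodes contain at least $N$ disjoint groups of four consecutive slots. We pass through these seven arrangements in $T=O(g+\log q)$ rounds. *Stage $j$*, for $0\le j\le T$, is the arrangement after $j$ rounds.

**Registers and blocks.** Let $C$ be a sufficiently large constant. Each slot has one *register* for each stage $j$. It consists of the first two wires of the slot if $j$ is even, and the last two if $j$ is odd. One of its wires is called *positive* and the other *negative*. The register is *alive* at the times $jC,\dots,(j+2)C-2$. We create three types of blocks.

(a) The two wires of a register form a block at its first time, and again at its last time.

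(b) For each stage $j\ge1$ and each variable, the positive wire of the variable's register at stage $j-1$ forms a block with the negative wire of its register at stage $j$.

(c) For each constraint, the positive wires of its variables' registers form a block, at the stage chosen for its class.

We claim that the blocks of types (b) and (c) belonging to one stage split into $O(1)$ admissible families. By Lemma 3.4(i), each of the following is admissible: the constraint blocks of one class; the blocks of the variables that do not move; and, in a mirror round, the blocks of the variables that move in direction $f$, or those that move in direction $-f$.

In a mesh round, the variables that move from a node $z$ to a given neighbor $z'$ yield an admissible family, by Lemma 3.4(ii). By Lemma 3.2(iii), its tokens reach only wires within distance $d$ of the wires of $z$ and $z'$. Color the ordered pairs $(z,z')$ with $O(1)$ colors so that the wires of different pairs of one color are more than $d$ apart. The union of the families of one color is admissible. This proves the claim.

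We assign the families of stage $j$ to distinct times among $jC+1,\dots,(j+1)C-3$, when all the registers involved are alive. Blocks of type (a) occur at times congruent to $0$ or $-2$ modulo $C$, and those of one time have disjoint spans. Thus *the blocks of any one time form an admissible family.*

**The points.** The set $S$ contains the tokens of every block, at the time of the block. In addition, for a register alive at times $s_0,\dots,s_1$, it contains the following points.

- *Tips.* For each of its wires $y$ and each $s_0\le s\le s_1$, there is one point at $y+4se$ if $y$ is in a block at time $s$, and there are two points otherwise.
- *Piles.* For each of its wires $y$ and each $s_0-1\le s\le s_1$, there is a pile of $L-2$ points at $y+(4s+2)e$.
- *Fillers.* There are two points midway between its two lowest piles, and two points midway between its two highest piles.

Successive registers on the same wires are separated by an unused time, so all piles are at different places. Call the points of the piles *heavy*, and all other points *light*.

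Let $k$ be the number of piles. Charge the tokens of each block to its wires, one to each. A register that is alive at $t$ times then has $2t+2$ piles and $4t+4$ light points. Hence $n=kL$.

There are $O(q)$ light points per node and time, and a ball of radius 2 involves $O(1)$ nodes and times. Also, $k=O(g^{d-1}q(g+\log q))$. So there is a constant $c_1\ge1$ such that every ball of radius 2 contains fewer than $c_1q$ light points, and
$$k\le c_1g^dq\log q.\tag{3}$$

**Lemma 3.6** *Let $L\ge c_1q$. Then $S$ has a cover with at most $k$ clusters if and only if the system is satisfiable.*

**Proof:** Take a satisfying assignment, with the dummy variables set arbitrarily. Give the positive wire of each register the value of its variable, and the negative wire the opposite value. Every block then has exactly one wire of value 1.

At each time $s$, a wire $y$ of value 1 forms a cluster in $B^+(y,s)$. This cluster consists of the pile above the tip, one tip point, and either the second tip point or the forward token of the block of $y$. A wire of value 0 does the same in $B^-(y,s)$, using the pile below the tip and, if needed, a backward token. In each register one lowest pile and one highest pile remain, and each forms a cluster with the two fillers next to it. This is a cover with $k$ clusters.

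Conversely, take a cover with at most $k$ clusters. Every cluster has exactly $L$ points.

*The cluster of a tip.* For each tip location $y+4se$, select one of its points and let $\Gamma(y,s)$ be the cluster of that point. Fewer than $L$ light points lie within distance 2 of the tip, so $\Gamma(y,s)$ contains a heavy point. The height of that point differs from $4s$ by at least 2. By (2), it is located at $y+(4s\pm2)e$, and so $\Gamma(y,s)\subseteq B^\pm(y,s)$. Put $x(y,s)=1$ if the sign is $+$, and $x(y,s)=0$ otherwise.

This ball spans the heights from $4s$ to $4s\pm2$, and by (2) it has a single point at each of these two heights. So $\Gamma(y,s)$ consists of points of this one tip, points of this one pile, and tokens of time $s$ that reach $y$. The tokens are forward if $x(y,s)=1$ and backward otherwise. In particular, the clusters $\Gamma(y,s)$ are distinct.

*Blocks.* We claim that every block $Z$ of time $s$ satisfies
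$$\sum_{y\in Z}x(y,s)=1.\tag{4}$$
Take the blocks of time $s$ in an admissible order. We show by induction that the clusters $\Gamma(y,s)$, $y\in Z$, contain all the tokens of $Z$, one each. Each of these clusters has one tip point and at most $L-2$ heavy points, so it needs a token. The tokens of earlier blocks lie in other clusters, by induction. The tokens of later blocks do not reach $y$. Thus each of the $|Z|$ clusters takes one of the $|Z|$ tokens of $Z$. Exactly one of these tokens is forward, which proves (4).

*Registers.* We cannot have $x(y,s)=1$ and $x(y,s+1)=0$. Indeed, the two clusters would have $2L$ points within distance 2 of their common pile, of which at most $L-2$ are heavy and fewer than $L$ are light. So $x(y,s)$ is nondecreasing in $s$ on both wires of a register. By (4) for type (a), the two values add up to 1 at both the first and the last time. Hence they are constant and complementary.

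Let the value of a register be that of its positive wire. By (4) for type (b), all registers of one variable have the same value. By (4) for type (c), these values satisfy the system. □

**Theorem 3.7** *Assume ETH. Fix $d\ge2$, the metric $L_2$ or $L_\infty$, and a rational $0<\lambda<1$. The capacitated $k$-center problem in $\mathbb{R}^d$ cannot be solved in time $2^{o(\Phi/\log n)}$ on balanced instances with $L=\Theta(n^\lambda)$. The same holds on instances with $L=\Theta(n^\lambda)$ and $k=\Theta(n^\kappa)$, for any fixed rational $\kappa\in[1-\lambda,1]$.*

**Proof:** For a large integer $m$, put $L=\lceil m^{\lambda/(1-\lambda)}\rceil$. Let $q$ be the largest power of two not exceeding $\min\{L,m/\log m\}/c_1$, and let
$$g=\big\lfloor (m/(c_1q\log m))^{1/d}\big\rfloor\ge1.$$
Then $L\ge c_1q$, the bound (3) is at most $m$, and
$$g^{d-1}q=\Omega\big((m/\log m)^{1-1/d}q^{1/d}\big)=\Omega(\Phi/\log m).$$
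Given a system with $N$ variables, we can therefore choose $m=N^{O(1)}$ so that $q\ge4$, $g^{d-1}q\ge4N$, and $\Phi/\log m=O(N)$.

Build $S$. Then add isolated piles of $L$ points, raising $k$ by one for each, until $k=m$. This gives, in polynomial time, a balanced instance with $L=\Theta(n^\lambda)$. By Lemma 3.6, its optimal radius is at most 1 exactly when the system is satisfiable. An algorithm with the stated running time would decide the system in time $2^{o(N)}$, contrary to Lemma 3.1.

For the last assertion, add $\lceil n^\kappa\rceil$ isolated single points and raise $k$ by the same number. This changes $n$ and $\Phi$ by at most a constant factor. □

For balanced instances with $\lambda=1/2$, we have $n=\Theta(k^2)$ and $\Phi=\Theta(k)$.

**Corollary 3.8** *Under ETH, the capacitated $k$-center problem in the plane, under $L_2$ or $L_\infty$, cannot be solved in time $n^{o(k/\log^2k)}$.*

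**Remark 3.9** All coordinates above are multiples of $1/P$ and at most $P$ in absolute value, for an integer $P=n^{O(1)}$. The squared optimal radius is determined by at most $d+1$ points, so it is a rational number with denominator $P^{O(1)}$. Hence the optimal radius is either at most 1 or at least $1+\xi$, where $\xi=n^{-O(1)}$. We may therefore move each point by less than $\xi/2$, making all points distinct, and test the radius $1+\xi/2$. The same applies to the construction of the next section.

## 4 The Lower Bound for Fixed $k$

Corollary 3.8 leaves room for a running time such as $2^kn^{O(\sqrt k)}$. We now exclude this for the Euclidean metric. Fix an integer $t$, and put $r=3t$ and $k=r+t$. In this section constant factors may depend on $t$, but the exponents hidden in $n^{O(1)}$ do not. We use $r$ fixed disks to check $r$ linear inequalities, and $t$ rotating disks, each of which contributes to all the inequalities.

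**The inequalities.** We first group variables and constraints, as in the reduction to $k$-SUM by Pătraşcu and Williams [17]. An exact-one system has at most $3N/2$ constraints. Split its variables into $t$ groups of size $\lceil N/t\rceil$, adding unused variables if necessary. Split its constraints into $t$ groups of size at most $\lceil 3N/(2t)\rceil$. Put
$$Q=2^{\lceil N/t\rceil},\qquad V=4^{\lceil3N/(2t)\rceil},\qquad M=2tV.$$
Number the assignments to each group of variables $1,\dots,Q$.

Let $x_{ih}(a)<V$ be the integer with one base-4 digit for each constraint of group $h$, where the digit counts the variables of that constraint that belong to group $i$ and are true under assignment $a$. Let $T_h$ have all these digits equal to 1. No carries occur when we sum over $i$. So $a_1,\dots,a_t$ satisfy the system if and only if $\Delta_h=\sum_ix_{ih}(a_i)-T_h$ vanishes for all $h$.

For $1\le j\le r$, define nonnegative integers $c_{ij}(a)$ and $G_j$ by
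$$(c_{i,3h-2},\,c_{i,3h-1},\,c_{i,3h})=(x_{ih},\ 2(V-x_{ih}),\ x_{ih}),$$
$$(G_{3h-2},\,G_{3h-1},\,G_{3h})=(T_h,\ 2(tV-T_h),\ T_h).$$
Then $\sum_jc_{ij}(a)=M$ and $\sum_jG_j=tM$. Consider the inequalities
$$\sum_{l\ge j}\Big(\sum_ic_{il}(a_i)-G_l\Big)\ge0,\qquad 1\le j\le r.\tag{5}$$
For $j=3h,\ 3h-1,\ 3h-2$, the left side equals $\Delta_h,\ -\Delta_h,\ 0$, respectively. So (5) holds exactly for the satisfying assignments.

Put $C_{ij}=\sum_{b=1}^Qc_{ij}(b)$ and $R_j=\sum_iC_{ij}-G_j$. Then $\sum_jR_j=t(Q-1)M$. A satisfying assignment has $\sum_ic_{ij}(a_i)=G_j$ for all $j$, so we may reject the system unless every $R_j$ is nonnegative.

**The disks.** Let $\sigma>0$ be a small rational constant. Let $B_j$ be the unit disk centered at $(0,j\sigma)$, with leftmost point $u_j$ and rightmost point $u'_j$. A point has *level* $j\in\{1,\dots,r\}$ if it is interior to $B_j,\dots,B_r$ and lies outside $B_0,\dots,B_{j-1}$.

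Choose distinct rational points $\omega_1,\dots,\omega_t$ on the upper half of the unit circle, with first coordinates in $(-1/2,1/2)$, and put $v_i=3\omega_i$. The point $v_i$ is at distance more than 2 from every $\omega_{i'}$ with $i'\ne i$. For small $\sigma$, it is also at distance more than 2 from all $u_j$ and $u'_j$. Let $D_i$ be the unit disk centered at $2\omega_i$. Its boundary passes through $v_i$ and touches $B_0$ at $\omega_i$.

A point $p$ near $\omega_i$ has level $j$ when $(j-1)\sigma<p_2-\sqrt{1-p_1^2}<j\sigma$. Along $\partial D_i$, the function $p_2-\sqrt{1-p_1^2}$ is continuous near $\omega_i$, zero at $\omega_i$, and positive on both sides of it. So for small $\sigma$, the circle $\partial D_i$ contains points $p^+_{ij}$ and $p^-_{ij}$ of each level $j$, on opposite sides of $\omega_i$ and as close to it as we wish. We fix $\sigma$ and these points so that they are at distance more than $\sqrt2$ from $v_i$, and more than 2 from every other $v_{i'}$.

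Let $D_i(\phi)$ be $D_i$ rotated by the angle $\phi\in(-\pi,\pi]$ about $v_i$. Use polar coordinates $(\rho,\theta)$ about $v_i$, with $\theta=0$ pointing to the origin. A point near $\omega_i$ with $\rho<2$ lies in $D_i(\phi)$ exactly when $\phi$ belongs to its *interval*
$$[\theta-\arccos(\rho/2),\ \theta+\arccos(\rho/2)].$$
With the signs named suitably, the intervals of $p^+_{ij}$ and $p^-_{ij}$ are $[0,\beta^+_{ij}]$ and $[-\beta^-_{ij},0]$, for small positive constants $\beta^\pm_{ij}$.

Choose $\eta=\Theta(1/Q)$ so that $(Q+1)\eta$ is less than every $\beta^\pm_{ij}$, and so that rotating any $p^\pm_{ij}$ about $v_i$ by at most $(Q+1)\eta$ preserves its level and the distance bounds above. For all $j\le r$ and $b\le Q$, put the following points in a multiset $P_i$:

- $c_{ij}(b)$ copies of $p^+_{ij}$, rotated about $v_i$ by $(b-\frac14)\eta$;
- $c_{ij}(b)$ copies of $p^-_{ij}$, rotated about $v_i$ by $(b+\frac14)\eta$.

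Thus $P_i$ has $2C_{ij}$ points of level $j$, and $2QM$ points in all. We round these points to a rational grid of mesh $\Theta(1/Q)$, fine enough to preserve the levels and distance bounds and to move the ends of the intervals by less than $\eta/8$. This is possible because $\rho$ is bounded away from 2.

**Lemma 4.1** *For $a\in\{1,\dots,Q\}$, let $P_i(a)=P_i\cap D_i(a\eta)$.*

*(i) $P_i(a)$ has $C_{ij}+c_{ij}(a)$ points of level $j$, and $(Q+1)M$ points in all.*

*(ii) If a unit disk contains $v_i$, then its intersection with $P_1\cup\dots\cup P_t$ is contained in some $P_i(a)$.*

**Proof:** (i) The disk $D_i(a\eta)$ contains exactly the points of the first kind with $b\le a$ and the points of the second kind with $b\ge a$.

(ii) The disk misses $P_{i'}$ for $i'\neq i$, since these points are more than 2 away from $v_i$. Write its center as $v_i+s\zeta$, where $\|\zeta\|=1$ and $0\le s\le1$. Suppose that it contains $p\in P_i$, and let $\rho=\|p-v_i\|>\sqrt2$. Then $s>0$ and
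$$2\langle p-v_i,\zeta\rangle\ge(\rho^2-1)/s+s\ge\rho^2,$$
because the middle expression decreases on $(0,1]$. So $p$ also lies in the unit disk centered at $v_i+\zeta$, which is $D_i(\phi)$ for some $\phi$.

Let $a\in\{1,\dots,Q\}$ minimize $|a\eta-\phi|$. If a point of the first kind lies in $D_i(\phi)$, then $\phi>(b-\frac12)\eta$, and so $a\ge b$. If a point of the second kind lies in $D_i(\phi)$, then $\phi<(b+\frac12)\eta$, and so $a\le b$. In either case the point belongs to $P_i(a)$. □

**The points.** The *light* points of $S$ are those of $P_1,\dots,P_t$, together with one point at each of $u_1,\dots,u_r$. Let $L=2tQM+r+1$, which exceeds their number. The *heavy* points are $L-1-R_j$ copies of each $u'_j$, $1\le j\le r$, and $L-(Q+1)M$ copies of each $v_i$. Adding up gives $n=kL$, and so $n=O(QV)=O(2^{4N/t})$.

**Lemma 4.2** *$S$ has a cover with at most $k$ clusters if and only if the system is satisfiable.*

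**Proof:** Take such a cover. Every cluster has exactly $L$ points, and so contains a heavy point. The only heavy location within distance 2 of $u_j$ is $u'_j$. Hence the cluster $\Gamma_j$ of $u_j$ lies in $B_j$. This disk contains no other $u_l$ or $u'_l$, and no $v_i$.

There are more than $(t-1)L$ points at $v_1,\dots,v_t$. So each of the $t$ remaining clusters contains one of them, and therefore contains no copy of any $u'_j$. It follows that $\Gamma_j$ contains all copies of $u'_j$, and exactly $R_j$ points of $\bigcup_iP_i$.

The $t$ remaining clusters share the other $2tQM-t(Q-1)M=t(Q+1)M$ points of $\bigcup_iP_i$. By Lemma 4.1, each of them takes exactly one whole set $P_i(a)$. No two use the same $i$, since $|P_i|<2(Q+1)M$. So they take $P_1(a_1),\dots,P_t(a_t)$ for some $a_1,\dots,a_t$.

This leaves $\sum_i(C_{il}-c_{il}(a_i))$ points of level $l$. Those of level at least $j$ can only belong to $\Gamma_j,\dots,\Gamma_r$. Hence
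$$\sum_{l\ge j}\sum_i\big(C_{il}-c_{il}(a_i)\big)\le\sum_{l\ge j}R_l\qquad\text{for all } j,$$
and this is (5).

Conversely, suppose that (5) holds. For each $i$, form a cluster from $P_i(a_i)$ and the copies of $v_i$. The inequalities just displayed are Hall's condition for assigning the remaining points of $\bigcup_iP_i$ to disks $B_j$ that contain them, with at most $R_j$ points assigned to $B_j$. Adding $u_j$ and the copies of $u'_j$ to the $j$th of these sets completes the cover. □

**Theorem 4.3** *Assume ETH. There are constants $c>0$ and $m_0$ such that, for any fixed integers $k\ge m\ge m_0$, the capacitated $k$-center problem in the Euclidean plane cannot be solved in time $O(n^{cm})$ on instances with $n=mL+k-m$. Consequently, for any function $F$:*

*(i) Balanced instances in the Euclidean plane cannot be solved in time $F(k)\,n^{o(k)}$.*

*(ii) If $\psi(k)/k^{1-1/d}\to\infty$, then instances in $(\mathbb{R}^d,L_2)$ with $L\ge n/\psi(k)$ cannot be solved in time $F(k)\,n^{O(k^{1-1/d})}$.*

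**Proof:** Apply the construction with $t=\lfloor m/4\rfloor$. Add $m-4t$ isolated piles of $L$ points and $k-m$ isolated single points, each of which needs one cluster of its own. The instance is built in time $2^{O(N/t)}N^{O(1)}$, which is $O(2^{\delta_0N})$ if $m_0$ is large enough. Since $m\le8t$, we have $n^{cm}=O(2^{32cN})$. With $c=\delta_0/32$, an $O(n^{cm})$-time algorithm would contradict Lemmata 3.1 and 4.2.

For (i), take $m=k$ sufficiently large. For (ii), take $k$ sufficiently large and $m=\min\{k,\lfloor\psi(k)\rfloor-1\}$. Then $L\ge n/(m+1)\ge n/\psi(k)$ for large $N$. Embedding the plane in $\mathbb{R}^d$ does not change the smallest enclosing radii. □

## 5 Approximation

Without capacities, the optimal radius can be approximated within $1+\epsilon$ in time $O(n\log k)+(k/\epsilon)^{O(k^{1-1/d})}$ [1]. The capacitated scheme in [1] may exceed both $k$ and $L$. We can now see that some such relaxation is unavoidable at this running time. By Remark 3.9, a $(1+\epsilon)$-approximation with $\epsilon=n^{-O(1)}$ decides our hard instances.

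**Corollary 5.1** *Under ETH, no $(1+\epsilon)$-approximation scheme that respects $k$ and $L$ runs in time $(n/\epsilon)^{o(k/\log^2k)}$ in the plane under $L_\infty$, or in time $F(k)(n/\epsilon)^{o(k)}$ under $L_2$.*

The exponent $k^{1-1/d}$ can be recovered if $1/\epsilon$ is allowed to multiply it. Kar et al. [13] obtained the same exponent for a bicriteria version of fair $k$-center, also by moving the centers to a grid.

**Theorem 5.2** *For $0<\epsilon\le1$, a clustering with at most $k$ clusters of at most $L$ points each, whose radius is within a factor $1+\epsilon$ of the optimum, can be computed in time $(n/\epsilon)^{O(k^{1-1/d}/\epsilon)}$.*

**Proof:** Suppose that radius 1 is feasible, and take the cover of Lemma 2.2. Move each center to the nearest point of $(\epsilon/d)\mathbb{Z}^d$, and merge the clusters that share a center into a group. Each group lies in a ball of radius $1+\epsilon$.

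A cell $z$ meets at most $\min\{O(\epsilon^{-d}),\ \nu+n_z/L\}$ groups. With these bounds as weights, the calculation leading to (1) gives $W^{1-1/d}=O(k^{1-1/d}/\epsilon)$. Order the points by Lemma 2.3 with $D=4d$, and cut each group into consecutive runs of $L$ points, the last possibly shorter. The number of clusters does not increase, and each group has at most one active cluster at any $i$. As in Lemma 2.4, at most $O(k^{1-1/d}/\epsilon)$ clusters are active at any $i$.

The dynamic program of Section 2.2 therefore finds a solution if its canonical balls are the $O(n/\epsilon^d)$ grid-centered balls of radius $1+\epsilon$ that meet $S$. We run it for every candidate radius, and return the solution for the smallest radius at which it uses at most $k$ clusters. □

## A Appendix: Proofs of Lemmata

**Proof of Lemma 2.3:** Call $w(z)^{d/(d-1)}$ the *mass* of $z$. A *box* of radius $s$ is a set $\{z\in\mathbb{Z}^d:\|z-o\|_\infty\le s\}$ with $o\in\mathbb{Z}^d$. By Hölder's inequality, the cells of $X$ in such a box have total weight at most $(2s+1)W^{1-1/d}$.

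Let $\beta=3^{-d}/2$. Take a box of smallest integer radius $s\ge 0$ that has mass at least $\beta W$, and let $o$ be its center. It can be found by examining the $|X|^{O(1)}$ axis-parallel bounding boxes of subsets of $X$. We partition $X$ into sets $Y,X_1,X_2$ such that $Y$ has weight $O(W^{1-1/d})$, each $X_i$ has mass at most $(1-\beta)W$, and no cell of $X_1$ is adjacent to a cell of $X_2$.

If $s<D$, let $Y$ consist of the cells in the box, let $X_1$ be empty, and let $X_2$ be the rest.

Otherwise, the box of radius $2s$ about $o$ is covered by $3^d$ boxes of radius $s-1$, so its mass is less than $W/2$. It contains the disjoint shells
$$\{z:\ s+(j-1)D<\|z-o\|_\infty\le s+jD\},\qquad1\le j\le\lfloor s/D\rfloor.$$
The lightest shell has weight at most $(4s+1)W^{1-1/d}/\lfloor s/D\rfloor\le10D\,W^{1-1/d}$. It can be found in polynomial time, since at most $|X|$ shells are nonempty. Let $Y$, $X_1$, and $X_2$ be the cells of $X$ in this shell, inside it, and outside it.

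List $Y$ first, then $X_1$, then $X_2$, ordering the last two recursively. Consider a cell of a prefix that is adjacent to a cell outside the prefix. Either it lies in $Y$, or both cells lie in the part $X_i$ in which the prefix ends. Hence the total weight of such cells is at most
$$\sum_{j\ge0}O\big(((1-\beta)^jW)^{1-1/d}\big)=O(W^{1-1/d}).\qquad\square$$

**Proof of Lemma 3.1:** By the sparsification lemma [12], ETH implies that for some $\delta_1>0$, 3-SAT with $M$ clauses has no $O(2^{\delta_1M})$-time algorithm. We use a standard form of Schaefer's reduction [18]. Replace each clause $a\vee b\vee c$ by the exact-one constraints $\{\bar a,s,t\}$, $\{b,t,u\}$, $\{\bar c,u,v\}$, where $s,t,u,v$ are new variables. These constraints can be satisfied exactly when the clause is true.

Next, replace each original variable that has $j$ occurrences by a chain of $2j$ new variables, in which every two consecutive variables form a constraint. The values alternate along the chain. Represent the $i$th occurrence by variable $2i-1$ of the chain if it is positive, and by variable $2i$ if it is negated. The result is an equisatisfiable exact-one system with $O(M)$ variables. □

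**Proof of Lemma 3.5:** Routing has been used to embed hard instances in $d$-dimensional grids before [6, 16]; we follow [2, 5]. Every permutation $\pi$ of a finite product $X\times Y$ is a composition of three permutations, of which the first and third change only the $Y$-coordinate and the second changes only the $X$-coordinate. To see this, form the $|Y|$-regular bipartite multigraph that has, for each item, an edge from its $X$-coordinate to the $X$-coordinate of its image under $\pi$. By König's theorem, its edges can be properly colored by the elements of $Y$, in polynomial time. First change the $Y$-coordinate of each item to its color, then correct its $X$-coordinate, and finally correct its $Y$-coordinate.

We use this fact three times. First, odd-even transposition sort realizes any permutation of a path with $g$ nodes in $g$ rounds of disjoint swaps between neighbors. By induction on the dimension, any permutation of the grid of nodes takes $O(g)$ such rounds. Doing this for all slot numbers in parallel, we realize any permutation that preserves slot numbers in $O(g)$ mesh rounds.

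Second, view a group of $2^h$ slots as $X\times Y$, where $X$ is its set of symmetric pairs and $Y$ is its set of two halves. A permutation of the group is then a mirror round, followed by a permutation within each half, followed by a mirror round. Recursing in all groups in parallel, we realize any permutation that preserves nodes in $O(\log q)$ mirror rounds.

Finally, take $X$ to be the set of nodes and $Y$ the set of slot numbers, and combine the two cases. □
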